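# Rigidity of the Generalized $f$-Projection Method: Classification of Lyapunov Functionals with Convex Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking projection methods use a functional $D$ whose cuts $\{u: D(u,x)\le D(u,y)\}$ are convex. We determine all such functionals on a convex set of dimension at least two, finite or infinite. We assume only that $D$ is continuous on polytopes and that $D(u,\cdot)$ has its unique minimum at $u$. The cuts are convex if and only if, for each $u$, the function $D(u,\cdot)$ is a strictly increasing function of $D_h(u,\cdot)$, where $D_h$ is one fixed Bregman distance. On the whole space, the cuts remain convex under every nonnegative additive tolerance if and only if $D(u,x)=D_h(u,x)+f(u)$. This is the form of the functional defining the generalized $f$-projection. As an application, a functional in our class that has convex cuts, is symmetric and vanishes on the diagonal has the same cuts as a Hilbert, spherical or hyperbolic distance.

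**Keywords:** Generalized $f$-projection, Shrinking projection method, Lyapunov functional, Bregman distance, Bisector.

**MSC2010:** 47J25, 47H09, 52A41, 46C15.

## 1 Introduction

Many strong convergence theorems for fixed point problems, monotone operators and equilibrium problems come from one scheme, applied with increasingly general substitutes for the distance. Given a functional $D$ on a convex set $Q_1=Q$, the inertial form of the scheme is

$$
\begin{cases}
w_n=\omega_n+\alpha_n(\omega_n-\omega_{n-1});\\
y_n \text{ is computed from } w_n \text{ by the given mappings and resolvents};\\
Q_{n+1}=\{u\in Q_n: D(u,y_n)\le D(u,w_n)+\delta_n\};\\
\omega_{n+1}\in\operatorname{argmin}_{u\in Q_{n+1}}D(u,\omega_1).
\end{cases}\tag{1.1}
$$

The convergence proofs begin by showing that $Q_{n+1}$ is convex. We study which functionals allow this step.

Throughout, $E$ is a real vector space and $Q\subset E$ is convex. The dimension of $Q$ is that of its affine hull. A polytope is the convex hull of finitely many points.

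**Definition 1.1.** A function $D:Q\times Q\to\mathbb R$ is a *Lyapunov functional* if

$(D_1)$ $D$ is continuous on $P\times P$ for every polytope $P\subset Q$;

$(D_2)$ $D(u,u)<D(u,x)$ whenever $x\ne u$.

Its *cuts with tolerance* $\delta\ge0$ are the sets
$$H_\delta(x,y)=\{u\in Q: D(u,x)\le D(u,y)+\delta\}.$$
We write $H=H_0$, and say that $D$ has *convex cuts* if every $H(x,y)$ is convex.

**Definition 1.2.** A *kernel* is a strictly convex function $h:Q\to\mathbb R$ such that, for every $x\in Q$, the one-sided derivative $h'(x;u-x)$ is a finite affine function of $u\in Q$. Its *Bregman distance* [5] is
$$D_h(u,x)=h(u)-h(x)-h'(x;u-x).$$

In a smooth, strictly convex Banach space with duality mapping $J$, the kernel $\|\cdot\|^2$ gives Alber's functional [1]
$$\phi(u,x)=\|u\|^2-2\langle u,Jx\rangle+\|x\|^2.$$
In 2006, Wu and Huang [19] defined the generalized $f$-projection by minimizing
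$$G(u,Jx)=\phi(u,x)+2\varpi f(u),\tag{1.2}$$
with $f$ convex and $\varpi>0$.

In 2008, Takahashi, Takeuchi and Kubota [17] introduced the shrinking projection method in Hilbert space. Versions followed for the real Hilbert ball [11] and the Hilbert sphere [12], and related methods use Bregman distances [15]. In 2010, Li, Huang and O'Regan [13] used the functional (1.2). In 2013, Saewan et al. [16] combined it with tolerances $\delta_n$ to treat total quasi-$\phi$-asymptotically nonexpansive mappings.

In 2024, Umar, Tafida and Haruna [18] studied (1.1) with the functional (1.2) for such mappings, together with maximal monotone operators and generalized mixed equilibrium problems. In the first step of their proof, the terms $\|u\|^2$ and $f(u)$ cancel, and the cut is a half-space.

Motivated by this cancellation, we prove that it is essentially the only source of convex cuts. For a Lyapunov functional $D$ on a convex set of dimension at least two, our results are the following.

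1. $D$ has convex cuts if and only if it has the same cuts as a Bregman distance (Theorem 3.1).
2. When $Q=E$, all cuts with tolerance are convex if and only if $D(u,x)=D_h(u,x)+f(u)$ (Theorem 3.3). Adding quadratic homogeneity gives the form (1.2) (Corollary 3.4).
3. If $D$ has convex cuts, is symmetric and vanishes on the diagonal, then its cuts are those of Hilbert, spherical or hyperbolic geometry (Theorem 4.4).

We assume no differentiability, no triangle inequality and no convexity of $D$. The set $Q$ need not have interior points.

It is well known that Bregman distances have flat bisectors [4, 9]. The closest converse results known to us concern special classes. Mann [14] and Day [8] characterized inner product norms by their bisectors. Busemann [6, §47] characterized the three classical geometries among his $G$-spaces; he assumes a finitely compact geodesic metric, but no linear structure. The characterizations of Bregman distances in [3, 7] use averages of the values of $D$, whereas convexity of cuts involves only comparisons.

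Gilboa and Schmeidler [10], and later Azrieli [2], obtained linear representations of rankings that depend on a vector parameter. We borrow their idea of rescaling separating functions by means of three-term linear relations. They assume that sufficiently many rankings occur; in [10], every ordering of any four alternatives must occur. This fails already for Euclidean distance, because the middle one of three collinear points is never the farthest. Moreover, on a proper subset of $E$ two bisectors need not meet. We therefore construct the representation locally and then continue it.

## 2 Preliminaries

In this section $D$ is a Lyapunov functional on $Q$ with convex cuts. These assumptions pass to convex subsets. The *bisector* of $x$ and $y$ is
$$Z(x,y)=H(x,y)\cap H(y,x).$$

**Lemma 2.1.** *The function $D(u,\cdot)$ is strictly increasing along every ray from $u$.*

*Proof.* Let $y\in[u,x]$ with $y\ne x$. If $D(u,x)\le D(u,y)$, then $H(x,y)$ contains $u$ and $x$, and hence $y$. This contradicts $(D_2)$. □

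**Definition 2.2.** A *lift* on $S\subset Q$ is a family $(\ell_x)_{x\in S}$ of affine functions on $Q$ such that
$$D(u,x)\le D(u,y)\iff \ell_x(u)\ge\ell_y(u),\qquad \forall x,y\in S,\ u\in Q.$$

**Lemma 2.3.** *Let $\ell$ and $\ell'$ be lifts on a set with at least three points. There are a unique $\lambda>0$ and a unique affine function $A$ with $\ell'_x=\lambda\ell_x+A$ for all $x$.*

*Proof.* For $x\ne y$, the functions $\ell_x-\ell_y$ and $\ell'_x-\ell'_y$ have the same sign everywhere. They are positive at $x$ and negative at $y$. In every polytope containing $x,y$, their common zero set meets the relative interior. Hence $\ell'_x-\ell'_y=\lambda_{xy}(\ell_x-\ell_y)$ with $\lambda_{xy}>0$.

For distinct $x,y,z$, the functions $\ell_x-\ell_y$ and $\ell_y-\ell_z$ are linearly independent. Otherwise a single affine function would have strictly opposite signs at each two of these three points. Adding the two differences now gives $\lambda_{xy}=\lambda_{yz}=\lambda_{xz}$, and the assertion follows. □

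In the next two lemmas, $Q=\Omega$ is an open convex subset of $\mathbb R^d$, $d\ge2$. Then $D$ is continuous, and $x\in\operatorname{int}H(x,y)$ for $x\neq y$.

**Lemma 2.4.** *For $x\ne y$ there is a unique affine function $m_{xy}$ with unit gradient $n_{xy}$ such that*
$$\operatorname{sign}m_{xy}(u)=\operatorname{sign}\big(D(u,y)-D(u,x)\big),\qquad\forall u\in\Omega.$$
*It depends continuously on $(x,y)$.*

*Proof.* We first show that $Z(x,y)$ has empty interior. Suppose that $u_0$ is an interior point, chosen off the line $xy$. By restricting to the plane through $x,y,u_0$, we may assume $d=2$. Take an open disc $U\subset Z(x,y)$ with centre $u_0$ and radius $\rho$, and an orientation, such that $\det(x-u,y-u)>0$ on $\overline U$. For $z\in\Omega$ put
$$U_z=\{u\in U:\det(x-u,z-u)>0,\ \det(z-u,y-u)>0\}.$$
Both determinants are affine in $u$, so $U_z$ is open and convex. For $u\in U_z$, the vector $z-u$ is a combination of $x-u$ and $y-u$ with positive coefficients.

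We claim that $Z(x,z)\cap U_z$ is open. Let $u$ belong to it, and put $u'=u-\varepsilon(z-u)$ with $\varepsilon>0$ small. By Lemma 2.1 and continuity, the ray from $u'$ through $z$ contains a point $z'$ close to $z$ with
$$D(u',z')=D(u',x)=D(u',y).$$
The convex set $H(x,z')\cap U=H(y,z')\cap U$ contains
$$u',\qquad u'+t(x-u'),\qquad u'+t(y-u'),$$
for some $t>0$ independent of $\varepsilon$. For small $\varepsilon$, the point $u$ is interior to this triangle. It is also interior to $H(z',x)$, since it lies strictly between $u'\in H(z',x)$ and $z'\in\operatorname{int}H(z',x)$. Thus $u\in\operatorname{int}Z(x,z')$. In particular $D(u,z')=D(u,z)$, so $z'=z$ by Lemma 2.1. This proves the claim.

The set $Z(x,z)\cap U_z$ is also closed in $U_z$, so it is empty or equal to $U_z$. By Lemma 2.1 and continuity, there are points $z$ arbitrarily close to $x$ with
$$D(u_0,z)=D(u_0,x),\qquad \det(x-u_0,z-u_0)>0.$$
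For such $z$ close enough to $x$, the set $U_z$ contains $u_0$ and a half-disc of $U$. Hence $Z(x,z)$ contains an open disc of radius $\rho/2$, with some centre $c\in U$.

Choose $\tau>0$, independent of $c$, such that $w=x+\tau(x-c)\in\Omega$. One of $H(x,z)$ and $H(z,x)$ contains $w$. By convexity, it contains the open disc about $x$ of radius $\tau\rho/(2+2\tau)$. For $z$ close to $x$, it then contains both $x$ and $z$, contrary to $(D_2)$.

Thus $H(x,y)$ and $H(y,x)$ have disjoint nonempty interiors, and a hyperplane separates them. They are relatively closed and cover $\Omega$, so they are the intersections of $\Omega$ with the two closed half-spaces. This gives $m_{xy}$.

Finally, let $(x_k,y_k)\to(x,y)$. The functions $m_{x_ky_k}$ have unit gradients and zeros in $[x_k,y_k]$, so they form a bounded sequence. Every limit point is nonnegative where $m_{xy}>0$ and nonpositive where $m_{xy}<0$. It therefore equals $m_{xy}$. □

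We call three distinct points $x,y,z$ *balanced* if some combination of $m_{xy},m_{yz},m_{zx}$ with positive coefficients is zero. This does not depend on their order, and it means that $\{x,y,z\}$ has a lift.

**Lemma 2.5.** *Suppose that $\overline B(p,4\varepsilon)\subset\Omega$. If $x,y,z\in\overline B(p,\varepsilon)$ are distinct and $|\langle n_{xy},n_{xz}\rangle|\le7/8$, then $x,y,z$ are balanced.*

*Proof.* The hyperplanes $m_{xy}=0$ and $m_{xz}=0$ both meet $\overline B(p,\varepsilon)$. The Gram matrix of their normals has least eigenvalue at least $1/8$, so they meet each other in $\overline B(p,4\varepsilon)$. On their intersection with $\Omega$ we have $D(u,y)=D(u,z)$. Hence
$$m_{yz}=\alpha m_{xy}+\beta m_{xz}$$
for some real $\alpha,\beta$. At a point of $\Omega$ where $m_{xy}=0<m_{xz}$, we have $m_{yz}>0$. Thus $\beta>0$. At a point where $m_{xz}=0<m_{xy}$, we have $m_{yz}<0$. Thus $\alpha<0$. □

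## 3 Main result

**Theorem 3.1.** *Let $Q$ be a convex subset of a real vector space with $\dim Q\ge2$, and let $D$ be a Lyapunov functional on $Q$. The following are equivalent.*

*(i) $D$ has convex cuts.*

*(ii) There is a kernel $h$ on $Q$ such that*
$$D(u,x)\le D(u,y)\iff D_h(u,x)\le D_h(u,y),\qquad\forall u,x,y\in Q.\tag{3.1}$$
*Equivalently, $D(u,x)=\Psi(u,D_h(u,x))$, where each $\Psi(u,\cdot)$ is strictly increasing on the range of $D_h(u,\cdot)$.*

*In this case $h$ is unique up to a positive factor and an affine summand, and $D_h$ satisfies $(D_1)$.*

*Proof.* The function $D_h(\cdot,x)-D_h(\cdot,y)$ is affine, so (ii) implies (i). Under (ii), the functions $h(x)+h'(x;\cdot-x)$ form a lift, so uniqueness follows from Lemma 2.3.

Assume (i). We construct a lift on $Q$ in six steps. In Steps 1–4, $Q=\Omega$ is open in $\mathbb R^d$, $d\ge2$.

*Step 1: we choose three reference points near a given point $p\in\Omega$.*

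Take $\varepsilon$ as in Lemma 2.5. The mapping $v\mapsto n_{p,p-\varepsilon v}$ of the unit sphere into itself is continuous, and its value at $v$ has positive inner product with $v$. It is therefore homotopic to the identity, and hence onto.

Fix unit vectors $e_1,e_2,e_3$ with sum zero. Choose $a_1,a_2,a_3$ at distance $\varepsilon$ from $p$ with $n_{pa_i}=e_i$. The functions $m_{pa_1},m_{pa_2},m_{pa_3}$ are linearly independent. Indeed, their gradients force the coefficients in any linear relation to be equal, and all three functions are positive at $p$.

By Lemma 2.5, each triple $p,a_i,a_j$ is balanced. Thus $n_{a_ia_j}$ is a combination of $-e_i$ and $e_j$ with positive coefficients. Give $e_1,e_2,e_3$ the arguments $0^\circ,120^\circ,240^\circ$ in their plane. Modulo $180^\circ$, the arguments of $n_{a_3a_1},n_{a_2a_3},n_{a_1a_2}$ then lie respectively in
$$(0^\circ,60^\circ),\qquad(60^\circ,120^\circ),\qquad(120^\circ,180^\circ).$$
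These directions divide a half-turn into three angles, each less than $120^\circ$. The largest is at least $60^\circ$. So two of the normals have inner product of absolute value at most $1/2$. By Lemma 2.5, the set $\{a_1,a_2,a_3\}$ has a lift $L_1,L_2,L_3$.

*Step 2: we construct a continuous lift on a neighbourhood of $p$.*

For $x$ near $p$, the functions $m_{xa_i}$ remain independent and the triples $x,a_i,a_j$ remain balanced. Hence
$$L_i-L_j=\alpha_{ji}m_{xa_j}-\alpha_{ij}m_{xa_i},$$
with positive coefficients that depend continuously on $x$. Add these equations for $(i,j)=(1,2),(2,3),(3,1)$. By independence, $\alpha_{ij}=\alpha_i(x)$ does not depend on $j$. Consequently
$$\ell_x=L_i+\alpha_i(x)m_{xa_i}\tag{3.2}$$
does not depend on $i$, and it is continuous in $x$.

Let $x\ne y$ be near $p$, and suppose that $|\langle n_{xy},n_{xa_i}\rangle|\le7/8$. By Lemma 2.5, $m_{ya_i}$ is a combination of $m_{xa_i}$ and $-m_{xy}$ with positive coefficients. Thus (3.2) gives
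$$\ell_x-\ell_y=\lambda_i m_{xy}+\gamma_i m_{xa_i},\qquad\lambda_i>0.\tag{3.3}$$
If this holds for two indices $i,j$ such that $m_{xy},m_{xa_i},m_{xa_j}$ are independent, then $\gamma_i=0$. In that case $\ell_x-\ell_y$ is a positive multiple of $m_{xy}$, as required.

We claim that two such indices exist for all distinct $x,y$ sufficiently near $p$. Otherwise there are exceptional pairs $(x_k,y_k)\to(p,p)$ with
$$m_{x_ky_k}\to m=\langle n,\cdot-p\rangle,\qquad |n|=1.$$
To reach a contradiction, it suffices to find $i\ne j$ such that $|\langle n,e_i\rangle|$ and $|\langle n,e_j\rangle|$ are less than $7/8$ and $m,m_{pa_i},m_{pa_j}$ are independent.

If all three inner products have absolute value less than $7/8$, this follows from the independence of the $m_{pa_i}$. Otherwise, say $|\langle n,e_3\rangle|\ge7/8$. Since $7/8>\cos30^\circ$, the indices $1,2$ satisfy the required inequalities. Suppose that $m=\alpha m_{pa_1}+\beta m_{pa_2}$. Evaluation at $p$ gives $\alpha\beta<0$, and therefore
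$$1=|n|^2=\alpha^2+\beta^2-\alpha\beta\ge(\alpha+\beta)^2=4\langle n,e_3\rangle^2.$$
This is impossible. The claim follows.

*Step 3: we join the local lifts.*

By Step 2 and Lemma 2.3, the germs of lifts form a covering space of $\Omega$. Indeed, over a ball carrying a lift $\ell$, every germ belongs to exactly one of the lifts $\lambda\ell+A$. Since $\Omega$ is simply connected, this covering has a section. We obtain a continuous family $(\ell_x)_{x\in\Omega}$ that is a lift on some neighbourhood of each point.

By Lemma 2.1, the function $x\mapsto\ell_x(u)$ is locally strictly decreasing along each ray from $u$. Hence
$$\ell_x(u)<\ell_u(u),\qquad x\ne u.\tag{3.4}$$
So, for $x'\ne x$, the function $\ell_{x'}-\ell_x$ changes sign on $[x,x']$. It follows that $\xi(x)=\nabla\ell_x$ is injective. By invariance of domain, $\xi$ is a homeomorphism onto an open set $\Omega^*$. The sign change also gives
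$$
\big|\ell_{x'}(u)-\ell_x(u)-\langle\xi(x')-\xi(x),u-x\rangle\big|
\le|\xi(x')-\xi(x)|\,|x'-x|.\tag{3.5}
$$
Thus $\ell_x(u)$, regarded as a function of $\xi(x)$, is differentiable with gradient $u-x$.

*Step 4: we show that $\ell$ is a lift on all of $\Omega$.*

Fix $y$, and call $x$ *good* if $\ell_x=\ell_y$ on $Z(x,y)$. For a good $x\ne y$, Lemma 2.4 and (3.4) show that $\ell_x-\ell_y$ is a positive multiple of $m_{xy}$. Let $W$ be the interior of the set of good points. It contains $y$, and we must prove that $W=\Omega$.

Suppose not. Since $\Omega^*$ is connected, there is an open Euclidean ball $V\subset\xi(W)$ whose boundary contains a point $\xi(x_1)$ with $x_1\in\Omega\setminus W$. Let $n$ be the inner normal of $V$ there. The bisector $Z(x_1,y)$ has positive dimension and lies in a hyperplane missing $x_1$. We can therefore choose $u_1\in Z(x_1,y)$ such that $u_1-x_1$ is not parallel to $n$.

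Let $U$ be a neighbourhood of $x_1$ on which $\ell$ is a lift, chosen so that $\xi(U)$ is an open ball. The linear function $\langle\cdot,u_1-x_1\rangle$ takes both signs on $\{v:\langle v,n\rangle>0\}$. By (3.5), there are points $x^\pm$ with $\xi(x^\pm)\in V\cap\xi(U)$ such that
$$\ell_{x^-}(u)<\ell_x(u)<\ell_{x^+}(u)\tag{3.6}$$
at $(x,u)=(x_1,u_1)$. These inequalities persist for $x\in U$ near $x_1$ and $u$ in a ball $N$ about $u_1$.

Take such an $x$ and any $u\in N\cap Z(x,y)$. The set $V\cap\xi(U)$ is convex, so (3.6) gives a point $x'\in W\cap U$ with $\ell_{x'}(u)=\ell_x(u)$. Since $\ell$ is a lift on $U$,
$$D(u,x')=D(u,x)=D(u,y).$$
As $x'$ is good, it follows that $\ell_x(u)=\ell_{x'}(u)=\ell_y(u)$.

By Lemma 2.4, for $x$ near $x_1$ the set $N\cap Z(x,y)$ is a nonempty relatively open part of the hyperplane $m_{xy}=0$. Hence all these $x$ are good. This contradicts $x_1\notin W$.

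*Step 5: we construct a continuous lift for the restriction of $D$ to a polytope $P$ with $\dim P\ge2$.*

Apply Steps 1–4 to the relative interior $\Omega$ of $P$. For $u\in\Omega$ there is a strictly decreasing function $\psi_u$ with
$$\ell_x(u)=\psi_u(D(u,x)),\qquad x\in\Omega.$$
Its domain and range are intervals, so it is continuous. It extends to a continuous, strictly decreasing function from $D(u,P)$ into $[-\infty,\infty)$. Use the same formula to define $\ell_x(u)$ for $x\in P\setminus\Omega$.

For such $x$, the function $\ell_x$ is the pointwise limit on $\Omega$ of the affine functions $\ell_{x_k}$, where $x_k\in\Omega$ and $x_k\to x$. Fix $a\in\Omega$. The limit is finite on the nonempty open set
$$\{u\in\Omega:D(u,x)<D(u,a)\}.$$
It is therefore finite and affine everywhere, and it extends affinely to $P$. The defining formula shows that $x\mapsto\ell_x$ is continuous on $P$.

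For $x,y\in P$, the sets $H(x,y)\cap P$ and $\{u\in P:\ell_x(u)\ge\ell_y(u)\}$ are closed and convex. They have the same nonempty intersection with $\Omega$, and each is the closure of that intersection. So they are equal.

*Step 6: we pass to $Q$ and identify the kernel.*

Fix distinct $a,b\in Q$. On each polytope in $Q$ of dimension at least two containing $a,b$, normalize the lift by $\ell_a=0$ and $\ell_b(b)=1$. By Lemma 2.3 these lifts are compatible under restriction. They define a lift on $Q$ that is continuous on polytopes.

Put $h(u)=\ell_u(u)$. By $(D_2)$, we have $h(u)>\ell_x(u)$ for $x\ne u$, so $h$ is strictly convex. For $x_t=x+t(u-x)$ with $0<t\le1$, the same inequalities give
$$\ell_x(u)-h(x)\le\frac{h(x_t)-h(x)}t\le\ell_{x_t}(u)-h(x).$$
Letting $t\to0$, we get $h'(x;u-x)=\ell_x(u)-h(x)$. Hence $h$ is a kernel and
$$D_h(u,x)=h(u)-\ell_x(u).$$
This proves (3.1) and the continuity assertion. □

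**Remark 3.2.** If $Q$ is open in a Banach space and $D$ is norm continuous, then the kernel constructed above is continuous and Gâteaux differentiable. Indeed, for $x\ne a$ the affine function $\ell_x$ is positive near $x$, so it is continuous. Thus $h=\sup_x\ell_x$ is finite, convex and lower semicontinuous on $Q$, and hence continuous. Its derivative at $x$ is the linear part of $\ell_x$.

On the whole space, the tolerances in (1.1) also determine the function $\Psi$.

**Theorem 3.3.** *Let $\dim E\ge2$, and let $D$ be a Lyapunov functional on $E$. The sets $H_\delta(x,y)$ are convex for all $x,y\in E$ and $\delta\ge0$ if and only if*
$$D(u,x)=D_h(u,x)+f(u)$$
*for a kernel $h$ and a function $f:E\to\mathbb R$.*

*Proof.* A functional of this form has convex cuts for every tolerance, since $D(\cdot,x)-D(\cdot,y)$ is affine.

Conversely, let $\ell$ be the lift from Theorem 3.1. Fix $x\ne y$, and put
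$$m=\ell_x-\ell_y,\qquad g=D(\cdot,y)-D(\cdot,x).$$
These functions have the same sign. Suppose that $m(u)=m(u')>0$. The set $C=\{v:g(v)\le g(u)\}$ is convex, because $g(u)>0$. It contains $u$ and every point $y+s(u'-u)$, since $m$ is negative at those points. It therefore contains $u'+(y-u)/s$ for $s\ge1$. Letting $s\to\infty$ gives $g(u')\le g(u)$, and interchanging $u,u'$ gives equality. Interchanging $x,y$ treats negative values of $m$. Consequently
$$D(u,y)-D(u,x)=\gamma_{xy}\big(\ell_x(u)-\ell_y(u)\big),$$
where $\gamma_{xy}:\mathbb R\to\mathbb R$ is continuous and preserves signs.

Let $\xi_x$ be the linear part of $\ell_x$. We have $(\xi_x-\xi_y)(x-y)>0$ for $x\ne y$. Hence the $\xi_x$ are distinct. They do not all lie on a line, since a linear functional on $E$ has a nonzero null vector. If $\xi_x,\xi_y,\xi_z$ are not collinear, then
$$\gamma_{xz}(s+t)=\gamma_{xy}(s)+\gamma_{yz}(t),\qquad\forall s,t\in\mathbb R.$$
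Setting $s=0$ or $t=0$ shows that the three functions coincide. They are additive and continuous, so they are linear with a positive slope.

Any two pairs of distinct points are linked by a chain of such triples. Thus all the slopes equal one number $\lambda>0$, and
$$D(u,x)-D(u,u)=\lambda D_h(u,x).$$
Replace $h$ by $\lambda h$ and put $f(u)=D(u,u)$. □

**Corollary 3.4.** *Suppose that the equivalent conditions of Theorem 3.3 hold, and that*
$$D(tu,tx)-D(tu,tu)=t^2\big(D(u,x)-D(u,u)\big),\qquad\forall t\in\mathbb R.$$
*Then $D(u,x)=\phi(u,x)+f(u)$, where $\phi$ is Alber's functional for a smooth, strictly convex norm on $E$, not necessarily complete.*

*Proof.* Replace $h$ by $D_h(\cdot,0)$. Then $h$ is strictly convex, positive away from zero, and satisfies $h(tu)=t^2h(u)$. So $\sqrt h$ is a strictly convex norm. This norm is smooth because $h$ has linear directional derivatives. Finally, $h'=2J$ gives $D_h=\phi$. □

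**Remark 3.5.** (i) Theorem 3.1 fails in dimension one. The functional $D(u,x)=\max\{2(u-x),x-u\}$ on $\mathbb R$ has convex cuts, and the bisector of $x<y$ is $(2x+y)/3$. A lift would satisfy
$$\ell_{3k}(u)-\ell_{3k+3}(u)=\beta_k(3k+1-u),\qquad\beta_k>0.$$
The pairs $(0,6)$ and $(3,9)$ force $\beta_0=2\beta_1=4\beta_2$. The pair $(0,9)$ forces $2\beta_0=\beta_1+4\beta_2$, a contradiction.

(ii) Theorem 3.3 does not extend to all convex subsets. Let $A$ be a nonconstant affine function on a Hilbert space. On $\{A>0\}$, the functional $\|u-x\|^2/A(u)$ has convex cuts for every tolerance. However, its differences $D(\cdot,x)-D(\cdot,y)$, $x\ne y$, are not affine.

## 4 Application

### 4.1 Shrinking projection algorithms

Let $D$ satisfy the conditions of Theorem 3.1, and let $F(T)$ denote the fixed point set of $T:Q\to Q$. By (3.1), the condition
$$D(p,Tx)\le D(p,x),\qquad\forall p\in F(T),\ x\in Q,$$
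is the same as the corresponding condition for $D_h$. Thus every such class of quasi-nonexpansive mappings is a Bregman class. For the asymptotic classes we have the following.

**Corollary 4.1.** *Let $D$ be a Lyapunov functional on $E$, with $\dim E\ge2$. In (1.1) take $Q_1=E$, $\omega_0=\omega_1$ and $y_n=T^nw_n$, where $F(T)\ne\emptyset$, $0\le\delta_n\to0$, and*
$$D(p,T^nx)\le D(p,x)+\delta_n,\qquad\forall p\in F(T),\ x\in E,\ n\ge1.$$
*The set $Q_2$ is convex for all such data if and only if $D(u,x)=D_h(u,x)+f(u)$ for some kernel $h$ and function $f$.*

*Proof.* A constant mapping $T\equiv x$ is admissible for every choice of tolerances. With $\omega_1=y$ and $\delta_1=\delta$, it gives $Q_2=H_\delta(x,y)$. Now apply Theorem 3.3. □

### 4.2 Translation invariant functionals

The next result extends the bisector characterization of inner product norms [8, 14] to functions that are not assumed convex, even or homogeneous.

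**Corollary 4.2.** *Let $\dim E\ge2$, and let $D(u,x)=N(u-x)$ be a Lyapunov functional on $E$. It has convex cuts if and only if $N$ is a strictly increasing function of an inner product norm.*

*Proof.* Sufficiency is clear. For necessity, the uniqueness in Theorem 3.1 gives
$$h(\cdot+v)=c(v)h+A_v,$$
with $c(v)>0$ and $A_v$ affine. The function $\log c$ is additive and continuous on lines, so it is linear. Choose $w\ne0$ with $c(w)=1$. Then $h(\cdot+2w)-2h(\cdot+w)+h$ is a positive constant. Translation by $v$ multiplies this constant by $c(v)$, so $c\equiv1$.

It follows that $b(u,v)=h(u+v)-h(u)-h(v)+h(0)$ is symmetric and bilinear, and that $h(u)-\frac12b(u,u)$ is affine. Hence $D_h(u,x)=\frac12b(u-x,u-x)$, and $b$ is positive definite. Apply (3.1) with $u=0$. □

### 4.3 Application in Hilbert, spherical and hyperbolic spaces

A *model space* is a real Hilbert space, its unit sphere with the angular metric, or a real hyperbolic space of any dimension. We write $\operatorname{dist}$ for its metric. A *geodesic embedding* of $Q$ is an injection into a model space that maps segments onto geodesic segments.

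**Lemma 4.3.** *Let $h$ be a kernel on $Q$, with $\dim Q\ge2$. Suppose that $M(u,x)=D_h(u,x)/c(u)$ is symmetric for some positive function $c$. Then there is a geodesic embedding $\iota$ such that $M(u,x)$ is a strictly increasing function of $\operatorname{dist}(\iota u,\iota x)$. If $Q$ is open in $\mathbb R^d$, then $h$ is real analytic.*

*Proof.* Write $D_h(u,x)=h(u)-\ell_x(u)$. The function $K(u,x)=c(x)D_h(u,x)$ is symmetric, and $K(\cdot,x)-c(x)h$ is affine. Apply a fixed second difference in $u$ to the identity $K(u,x)=K(x,u)$. The left side becomes a fixed positive multiple of $c(x)$. The right side becomes a linear combination of $h(x)$ and affine functions of $x$. Thus
$$c=kh+A$$
for some $k\in\mathbb R$ and affine $A$.

Let $V\subset E\times\mathbb R$ be the span of the vectors $\hat u=(u,1)$, $u\in Q$. Affine functions on $Q$ extend uniquely to linear functionals on $V$. Put $\iota u=\hat u/c(u)$.

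*Case $k\ne0$.* By adding an affine function to $h$, we may assume $c=kh$. Then
$$c(u)c(x)-kK(u,x)=k\,c(x)\ell_x(u)$$
is symmetric and affine in each variable. It extends to a symmetric bilinear form $b$ on $V$, with
$$b(\hat u,\hat u)=c(u)^2,\qquad b(\iota u,\iota x)=1-kM(u,x).\tag{4.1}$$

Let $u$ be a relative interior point of a polytope $P\subset Q$. Let $v\ne0$ lie in the span of $\iota P$ and be $b$-orthogonal to $\iota u$. For small $\varepsilon>0$ we have $\iota u+\varepsilon v=\lambda\iota x$, with $\lambda>0$ and $x\in P\setminus\{u\}$. Hence
$$1=\lambda(1-kM(u,x)),\qquad\lambda^2=1+\varepsilon^2b(v,v).$$
So $b(v,v)$ has the sign of $k$.

Since $P$ is arbitrary, $b$ is positive definite when $k>0$, and Lorentzian with one positive direction when $k<0$. After completion, (4.1) places $\iota Q$ on the unit sphere or on one sheet of the unit hyperboloid. There $1-kM$ is respectively the cosine or the hyperbolic cosine of the distance. Central projection maps segments onto geodesic segments.

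*Case $k=0$.* Now $c$ extends linearly to $V$, and $\iota$ maps $Q$ onto a convex subset of $\{c=1\}$, preserving segments. Fix $o\in Q$. The expression
$$M(u,o)+M(x,o)-M(u,x)$$
is symmetric and is a linear function of $\iota u$. It extends to a symmetric bilinear form $b$ on $V$ satisfying
$$b(\iota u-\iota x,\iota u-\iota x)=2M(u,x).$$
Every vector of $\ker c$ is a multiple of such a difference. Thus $b$ is an inner product on $\ker c$, and $M=\frac12\operatorname{dist}^2$.

Up to an affine summand, $h(u)$ equals $\sqrt{b(\hat u,\hat u)}/k$ in the first case and $c(u)M(u,o)$ in the second. Both functions are analytic in finite dimensions. □

**Theorem 4.4.** *Let $\dim Q\ge2$, and let $D$ be a Lyapunov functional on $Q$ with $D(u,x)=D(x,u)$ and $D(u,u)=0$. Then $D$ has convex cuts if and only if there is a geodesic embedding $\iota$ such that*
$$D(u,x)\le D(u,y)\iff\operatorname{dist}(\iota u,\iota x)\le\operatorname{dist}(\iota u,\iota y),\qquad\forall u,x,y\in Q,$$
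*where in the spherical case $\iota Q$ contains no antipodal pair.*

*Proof.* A cut in a model space is a half-space or a hemisphere. It contains the geodesic segment between any two of its points that are not antipodal. This proves sufficiency.

For necessity, take $h$ and $\ell$ from Theorem 3.1. We verify the hypothesis of Lemma 4.3. The embedding constructed there has no antipodal pairs, since its last coordinate is positive.

Let $\Omega$ be the relative interior of a polytope in $Q$ of dimension at least two, with a Euclidean structure. Fix $p\in\Omega$ and write $B_s=\overline B(p,sR)$, where $B_1\subset\Omega$. Choose $r_0>0$ such that
$$v,w\in B_1,\quad D(v,w)\le r_0\quad\Longrightarrow\quad |v-w|<R/20.$$
For $v\in B_{9/10}$, $0<r\le r_0$ and a unit vector $e$, let $\sigma_r(v,e)$ be the unique point on the ray $v+\mathbb R_+e$ at which $D(v,\cdot)=r$. It depends continuously on $r,v,e$. By symmetry and Lemma 2.1, moving $v$ in the direction $e$ moves $\sigma_r(v,e)$ strictly in the same direction.

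*Step 1: for $u\in B_{3/4}$ and $r,\rho\in(0,r_0]$, put*
$$y(e)=\sigma_r(u,e),\qquad x(e)=\sigma_\rho(y(e),e).$$
*We show that $\theta_{r,\rho}(u)=D(u,x(e))$ does not depend on $e$.*

It suffices to work in a plane through $u$, with gradients taken in that plane. Let $x,y$ and $x',y'$ correspond to $e\ne e'$, and put $m=\ell_x-\ell_{x'}$. Then $m(x)>0>m(x')$.

The cut $H(y,y')$ contains $u$ but not $y'\in[u,x']$. It therefore misses $x'$. Thus
$$D(y,x')=D(x',y)>D(x',y')=\rho=D(y,x),$$
so $m(y)>0$. Likewise $m(y')<0$. Hence
$$|m(x)|\le|\nabla m|\,|x-x'|,\qquad |m(y)|\le|\nabla m|\,|y-y'|.$$
The point $u$ is an affine combination of $x,y$ with coefficients bounded independently of $e$. Consequently
$$|m(u)|+|m(x)|=o(|\nabla m|)\tag{4.2}$$
uniformly as $|e-e'|\to0$. In particular $\langle\nabla m,e\rangle=o(|\nabla m|)$.

Fix $e_0$ and a unit vector $\tau\perp e_0$. Put $t(e)=\langle\nabla\ell_{x(e)},\tau\rangle$. For distinct $e,e'$ in a small arc about $e_0$, we obtain
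$$0<|\nabla m|\le2|t(e)-t(e')|.$$
So $t$ maps this arc homeomorphically onto an interval. By (4.2), $\ell_{x(e)}(u)$ has derivative zero as a function of $t$ throughout this interval. It is therefore locally constant in $e$, and hence constant. So is $D(u,x(e))$.

*Step 2: we show that $\theta_{r,\rho}$ is constant on $B_{1/2}$.*

Let $u'\ne u$ be close to $u$ in $B_{1/2}$. Let $x'(e)$ be the points constructed from $u'$, and let $e_0$ point from $u$ to $u'$. Then $x'(e_0)$ lies beyond $x(e_0)$, while $x'(-e_0)$ lies strictly between $u$ and $x(-e_0)$. Thus
$$D(u,x'(-e_0))<\theta_{r,\rho}(u)<D(u,x'(e_0)).$$
The unit sphere is connected, so some $z=x'(e)$ satisfies $D(u,z)=\theta_{r,\rho}(u)$. By Step 1 and Lemma 2.1, $z$ is also one of the points $x(e'')$. Reading both collinear triples backwards gives
$$\theta_{r,\rho}(u)=D(z,u)=\theta_{\rho,r}(z)=D(z,u')=\theta_{r,\rho}(u').$$
Hence $\theta_{r,\rho}$ is locally constant, and therefore constant.

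*Step 3: we verify the hypothesis of Lemma 4.3 near $p$.*

Choose an open ball $U\subset B_{1/4}$ about $p$ with $D<r_0/2$ on $U\times U$. Define
$$c(v)=D_h\big(v,\sigma_{r_0/2}(v,e)\big),\qquad v\in U.$$
By (3.1), this does not depend on $e$.

Fix distinct $u,x\in U$ and a large integer $n$. By continuity of $\sigma_r$, we can divide $[u,x]$ by consecutive points $x_0=u,\dots,x_{2n}=x$ with all values $D(x_i,x_{i+1})$ equal. Continue this sequence along the line in both directions while it stays in $B_{1/2}$. As $n\to\infty$, the shortest step tends to zero. Hence so do the common value and the mesh.

By Step 2 and induction, for $j\ge1$ the value
$$s_j=D(x_i,x_{i+j})$$
does not depend on $i$, provided the preceding values are at most $r_0$. For large $n$ this includes $j\le4$.

Let $P_k$ be the restriction of $\ell_{x_{2k}}$ to the line, and put $\Delta_k=P_{k+1}-P_k$. The only zero of $\Delta_k$ is $x_{2k+1}$. The function $P_{k+3}-P_k$ vanishes at $x_{2k+3}$, so
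$$P_{k+3}-P_k=\gamma_k\Delta_{k+1}$$
for some $\gamma_k$. Adding two consecutive equations gives
$$\gamma_k\Delta_{k+1}+\gamma_{k+1}\Delta_{k+2}=(P_{k+4}-P_k)+(P_{k+3}-P_{k+1}).$$
At $x_{2k+4}$, both the right side and $\Delta_{k+1}+\Delta_{k+2}$ vanish, while $\Delta_{k+1}$ does not. Hence all the $\gamma_k$ equal one number $\gamma$.

It follows that each sequence $F_i(k)=D_h(x_{2i},x_{2i+2k})$ satisfies
$$F_i(k+3)-F_i(k)=\gamma\big(F_i(k+2)-F_i(k+1)\big),$$
with $F_i(0)=0$ and $F_i(-1)=F_i(1)$. Therefore $F_i(k)=F_i(1)g(k)$, where $g$ is even and independent of $i$. For every $k\ge1$ in range, we get
$$\frac{D_h(u,x)}{D_h(x,u)}=\frac{F_0(1)}{F_n(1)}=\frac{D_h(u,x_{2k})}{D_h(x,x_{2n+2k})}.$$

Take the largest $k$ with $s_{2k}\le r_0/2$. The points involved lie within $R/20$ of $u$ or $x$, so they are in range. As $n\to\infty$, we have $s_{2k}\to r_0/2$, and the last quotient tends to $c(u)/c(x)$. Thus $D_h(u,x)/c(u)$ is symmetric on $U\times U$.

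*Step 4: we pass to $Q$.*

By Step 3 and Lemma 4.3, $h$ is analytic near every point of $\Omega$. The identity
$$D_h(u,x)D_h(x,y)D_h(y,u)=D_h(x,u)D_h(y,x)D_h(u,y)\tag{4.3}$$
holds on $U^3$. It therefore holds on $\Omega^3$ by analyticity, and on the closed polytope by continuity. Since the polytope was arbitrary, it holds on $Q^3$.

Fix $o\in Q$. Put $c(o)=1$ and $c(u)=D_h(u,o)/D_h(o,u)$ for $u\ne o$. By (4.3), $D_h(u,x)/c(u)$ is symmetric on $Q\times Q$. Lemma 4.3 and (3.1) complete the proof. □

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York (1996), 15–50.

[2] Y. Azrieli, *Axioms for Euclidean preferences with a valence dimension*, J. Math. Econom. 47 (2011), 545–553.

[3] A. Banerjee, X. Guo and H. Wang, *On the optimality of conditional expectation as a Bregman predictor*, IEEE Trans. Inform. Theory 51 (2005), 2664–2669.

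[4] J.-D. Boissonnat, F. Nielsen and R. Nock, *Bregman Voronoi diagrams*, Discrete Comput. Geom. 44 (2010), 281–307.

[5] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys. 7 (1967), 200–217.

[6] H. Busemann, *The Geometry of Geodesics*, Academic Press, New York (1955).

[7] P. S. Chodrow, *Equivalence of informations characterizes Bregman divergences*, arXiv:2501.02104 (2025).

[8] M. M. Day, *Some characterizations of inner-product spaces*, Trans. Amer. Math. Soc. 62 (1947), 320–337.

[9] B. A. Frigyik, S. Srivastava and M. R. Gupta, *Functional Bregman divergence and Bayesian estimation of distributions*, arXiv:cs/0611123 (2006).

[10] I. Gilboa and D. Schmeidler, *Inductive inference: an axiomatic approach*, Econometrica 71 (2003), 1–26.

[11] Y. Kimura, *Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball*, Abstr. Appl. Anal. (2010), Article 582475.

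[12] Y. Kimura and K. Satô, *Two convergence theorems to a fixed point of a nonexpansive mapping on the unit sphere of a Hilbert space*, Filomat 26 (2012), 949–955.

[13] X. Li, N. Huang and D. O'Regan, *Strong convergence theorems for relatively nonexpansive mappings in Banach spaces with applications*, Comput. Math. Appl. 60 (2010), 1322–1331.

[14] H. Mann, *Untersuchungen über Wabenzellen bei allgemeiner Minkowskischer Metrik*, Monatsh. Math. Phys. 42 (1935), 417–424.

[15] S. Reich and S. Sabach, *Two strong convergence theorems for a proximal method in reflexive Banach spaces*, Numer. Funct. Anal. Optim. 31 (2010), 22–44.

[16] S. Saewan, P. Kanjanasamranwong, P. Kumam and Y. J. Cho, *The modified Mann type iterative algorithm for a countable family of totally quasi-$\phi$-asymptotically nonexpansive mappings by the hybrid generalized $f$-projection method*, Fixed Point Theory Appl. (2013), Article 63.

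[17] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008), 276–286.

[18] L. Umar, M. K. Tafida and I. U. Haruna, *Inertial iterative algorithm of generalized $f$-projection method for fixed point problem, maximal monotone operators and generalized mixed equilibrium problems*, Int. J. Math. Sci. Optim. Theory Appl. 10(1) (2024), 72–92.

[19] K. Q. Wu and N. J. Huang, *The generalised $f$-projection operator with an application*, Bull. Austral. Math. Soc. 73 (2006), 307–317.
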